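# ACCEPT–REJECT PARTICLE FILTERS UNDER STRONG MIXING: THE ORDER OF THE WORST CASE SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

Consider a state space model whose transition densities satisfy $a_t(x,z)\le\Gamma a_t(x',z)$. We prove that the $L_1$-error at time $t$ of the accept–reject particle filter with $N$ particles exceeds $\varepsilon$ with probability at most $4\exp(-cN\varepsilon^2/\Lambda_t)$, where $\Lambda_t=\Gamma\min(t,\sqrt\Gamma)$ and $c$ is an absolute constant. This holds for all likelihoods for which the filter is defined, without continuity or compactness. For $\Gamma\ge2$ and small $\varepsilon$, a three-state chain with suitable likelihoods gives a lower bound of the same form. The worst case sample size for time-uniform accuracy therefore has the exact order $\Gamma^{3/2}$. The same order is sharp for the asymptotic variance, where Künsch's bound is $\Gamma^3$. The error bound extends, with an additional factor, to sampling importance resampling with bounded likelihood ratios.

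## 1. State space models and strong mixing.

A *state space model* explains observations $Y_1,Y_2,\ldots$ by a hidden sequence $X_0,X_1,\ldots$ in a measurable space. It has two ingredients.

*Hidden states*: The sequence $(X_t)$ is Markov, with an arbitrary initial distribution $f_{0|0}$ and with jointly measurable transition densities $a_t(x,\cdot)$ relative to a $\sigma$-finite measure $\mu$.

*Observations*: Given the hidden sequence, the observations are independent and $Y_t$ has density $b_t(X_t,\cdot)$.

We regard the data as fixed and write $b_t(x)$ for the likelihood $b_t(x,y_t)$. The filter density $f_{t|t}$ is the density of $X_t$ given $y_1,\ldots,y_t$. A particle filter approximates it by a random density $f^N_{t|t}$ computed from $N$ particles. We ask how large $N$ has to be under the strong mixing condition

$$a_t(x,z)\le\Gamma\,a_t(x',z)\qquad\text{for all }t,x,x',z. \tag{1}$$

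Künsch [9] studies the accept–reject filter under the assumption $c_ah(z)\le a(x,z)\le C_ah(z)$, which gives (1) with $\Gamma=C_a/c_a$. His Theorems 2 and 3 state that

$$\mathbf P[\|f^N_{t|t}-f_{t|t}\|_1>\varepsilon]\le c_1\exp(-c_2N)$$

for all $t$, with constants depending on $\varepsilon$ and on the model. The first theorem needs a continuous, time-homogeneous transition density and bounded likelihood ratios. The second removes the bound on the likelihoods, at the price of compactness and a stronger form of continuity. He also bounds the asymptotic variance by a multiple of $\Gamma^3$. The size of this power matters, because $\Gamma$ is large whenever the state moves little between observations. In his Section 4.4, Künsch raises the problem of improving it.

Time-uniform bounds for test functions under strong mixing go back to Del Moral and Guionnet [3]; see also [1, 10], and [4] for concentration inequalities. Their constants are polynomial in $\Gamma$. Much of the later work relaxes the mixing condition in exchange for assumptions on the likelihoods or the data [5, 13, 14]; see [2, 15] for recent developments. To our knowledge, the correct power of $\Gamma$ has not been determined.

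The usual argument rests on two facts: Bayes' formula magnifies an error by at most $\Gamma$, and the filter forgets an error within about $\Gamma$ steps. Adding the propagated errors leads to a sample size of order $\Gamma^4$. Adding their variances leads to $\Gamma^3$, or to $\Gamma^2$ if one also uses that the normalized weights have mean one. Each of the two facts is sharp, so estimating them separately goes no further. Our main observation is that they cannot be sharp together: a step which magnifies errors strongly must also forget quickly.

Section 2 sets up the recursions. In Section 3 we prove that the accept–reject filter satisfies

$$\mathbf P[\|f^N_{t|t}-f_{t|t}\|_1\ge\varepsilon]\le4\exp(-cN\varepsilon^2/\Lambda_t),\qquad \Lambda_t=\Gamma\min(t,\sqrt\Gamma), \tag{2}$$

whenever (1) holds and the filter is defined. This contains Theorems 2 and 3 of [9]. We also bound the bias, the pointwise relative error and the asymptotic variance.

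Section 4 shows that, for $\Gamma\ge2$ and small $\varepsilon$, only the absolute constants in (2) can be improved. It also shows that (1) is necessary for convergence which is uniform over likelihoods and initial distributions. These lower bounds concern the accept–reject filter and the worst possible data. We do not claim them for typical data from the model.

Throughout, $c$ and $C$ denote positive absolute constants which may change from line to line.

## 2. Exact and Monte Carlo recursions.

We assume (1), and we assume that the likelihoods $b_t\ge0$ satisfy

$$0<\int a_t(x,z)b_t(z)\,d\mu(z)<\infty. \tag{3}$$

By (1), this holds for all $x$ if it holds for one. It says only that the recursion

$$f_{t|t}(z)\propto b_t(z)\int a_t(x,z)\,f_{t-1|t-1}(dx)$$

can be normalized, and it corresponds to condition (20) of [9]. We use the same symbol for a density and its distribution, and we write $\nu(\psi)=\int\psi\,d\nu$.

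2.1. *The two algorithms.* The *accept–reject filter* [8, 9] starts from $f^N_{0|0}=f_{0|0}$. It draws $x_{1,t-1},\ldots,x_{N,t-1}$ independently from $f^N_{t-1|t-1}$ and sets

$$f^N_{t|t}(z)\propto b_t(z)\sum_{j=1}^Na_t(x_{j,t-1},z).$$

Thus $N$ counts accepted values. The proposal used to generate them plays no role here.

*Sampling importance resampling* [7] with multinomial resampling starts with a sample $(x_{j,0})$ from $f_{0|0}$ and with $b_0=1$. It draws the $x_{j,t}$ independently from the density proportional to $\sum_jb_{t-1}(x_{j,t-1})a_t(x_{j,t-1},\cdot)$. We let $f^N_{t|t}$ be proportional to $b_t$ times this density. For this algorithm only, we assume

$$0<b_t(x)\le C_b\,b_t(x')\qquad\text{for all }t,x,x'. \tag{4}$$

2.2. *A common notation.* Fix $t\ge1$, measurable spaces $E_0,\ldots,E_t$ and a distribution $\nu_0$ on $E_0$. Let $Q_s(x,dz)=w_s(x)L_s(x,dz)$ be kernels from $E_{s-1}$ to $E_s$ with $0<Q_s(x,E_s)<\infty$ and

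$$0<w_s(x)\le Ww_s(x'),\qquad L_s(x,\cdot)\le\Gamma L_s(x',\cdot). \tag{5}$$

Put $\Phi_s\nu=\nu Q_s/\nu(Q_s1)$. The exact recursion ends in $\bar\nu_t=\Phi_t\cdots\Phi_1\nu_0$. The Monte Carlo recursion is

$$\nu_{s+1}=\Phi_{s+1}\hat\nu_s,$$

where $\hat\nu_s$ is the empirical distribution of $N$ conditionally independent draws from $\nu_s$.

The accept–reject filter is the case $w_s=1$, $L_s(x,dz)=a_s(x,z)b_s(z)\,d\mu(z)$ and $W=1$. For sampling importance resampling, take $w_s=b_{s-1}$ and $W=C_b$, and omit the factor $b_s(z)$ from $L_s$ when $s<t$. In both cases $\bar\nu_t=f_{t|t}$ and $\nu_t=f^N_{t|t}$.

## 3. Upper bounds.

Fix a measurable $\psi:E_t\to[0,1]$ and define

$$G_s=Q_{s+1}\cdots Q_t1,\qquad u_s=\frac{Q_{s+1}\cdots Q_t\psi}{G_s},$$

with $G_t=1$ and $u_t=\psi$. For the accept–reject filter, $G_s$ is the likelihood of the observations after time $s$, and $u_s$ is the conditional expectation of $\psi(X_t)$ given $X_s$ and these observations. By (5) and backward induction, $G_s$ is positive and finite, and $\sup G_s\le W\Gamma\inf G_s$.

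For a distribution $\nu$ on $E_s$, let $\nu^*=G_s\nu/\nu(G_s)$. We use three functionals:

$$\begin{aligned}
F_s(\nu)&=\nu^*(u_s)=\int_0^1\nu^*(u_s>r)\,dr,\\
D_s(\nu)&=\frac12\iint|u_s(x)-u_s(x')|\,\nu^*(dx)\,\nu^*(dx')=\int_0^1\nu^*(u_s>r)\,\nu^*(u_s\le r)\,dr,\\
g_s(\nu)&=\sup G_s/\nu(G_s).
\end{aligned} \tag{6}$$

The first is the final answer obtained by continuing exactly from $\nu$. Hence

$$F_s(\nu)=F_{s+1}(\Phi_{s+1}\nu),\qquad F_0(\nu_0)=\bar\nu_t(\psi),\qquad F_t(\nu_t)=\nu_t(\psi). \tag{7}$$

The second, half of Gini's mean difference, measures how much the state at time $s$ matters for this answer. It lies in $[0,1/4]$. The third measures how much an error at time $s$ can be magnified. It lies in $[1,W\Gamma]$.

3.1. *Magnification forces forgetting.* The square root in our results comes from the following inequality.

LEMMA 1. *Let $k$ be a probability density with respect to a distribution $\rho$, and suppose that $\sup k\le\Gamma\inf k$. Then*

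$$\iint\min(k(x),k(x'))\,\rho(dx)\,\rho(dx')\ge\Gamma^{-1/2}.$$

PROOF. The integral is at least $\inf k$. Since $\min(k(x),k(x'))\ge k(x)k(x')/\sup k$, it is also at least $1/\sup k$. Multiply these two bounds. □

LEMMA 2. *For $s<t$ and every distribution $\nu$ on $E_s$,*

$$D_s(\nu)\le\Bigl(1-\frac{g_s(\nu)}{W\Gamma^{3/2}}\Bigr)D_{s+1}(\Phi_{s+1}\nu).$$

PROOF. Put

$$\rho=\frac{w_{s+1}\nu}{\nu(w_{s+1})},\qquad K(x,dz)=\frac{L_{s+1}(x,dz)G_{s+1}(z)}{\rho(L_{s+1}G_{s+1})},\qquad H=K1,\qquad\pi=\rho K.$$

Then $\nu^*=H\rho$, $(\Phi_{s+1}\nu)^*=\pi$ and $u_s=Ku_{s+1}/H$. Moreover,

$$g_s(\nu)=\frac{\sup(w_{s+1}H)}{\nu(w_{s+1})}\le W\sup H.$$

We have $D_s(\nu)=I(u_{s+1})$, where

$$I(u)=\frac12\iint|Ku(x)H(x')-H(x)Ku(x')|\,\rho(dx)\,\rho(dx').$$

The triangle inequality gives $I(u_{s+1})\le\int_0^1I(1_{\{u_{s+1}>r\}})\,dr$. By the second formula for $D_{s+1}$ in (6), it is therefore enough to show that, for every measurable set $A$,

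$$I(1_A)\le(1-\Gamma^{-3/2}\sup H)\,p(1-p),\qquad p=\pi(A). \tag{8}$$

Both sides vanish if $p$ is zero or one. Otherwise, let $k_1=K1_A/p$ and $k_0=K1_{A^c}/(1-p)$. By (5), both functions satisfy the assumptions of Lemma 1. Since $H=pk_1+(1-p)k_0$,

$$\begin{aligned}
\frac{I(1_A)}{p(1-p)}&=\frac12\iint|k_1(x)k_0(x')-k_0(x)k_1(x')|\,\rho(dx)\,\rho(dx')\\
&=1-\iint\min\bigl(k_1(x)k_0(x'),\,k_0(x)k_1(x')\bigr)\,\rho(dx)\,\rho(dx').
\end{aligned}$$

By symmetry we may assume that $\sup k_1\ge\sup k_0$. Then $\inf k_1\ge\sup k_1/\Gamma\ge\sup H/\Gamma$, so the last integrand is at least

$$\Gamma^{-1}\sup H\cdot\min(k_0(x),k_0(x')).$$

Lemma 1 now gives (8). □

3.2. *The effect of one sampling step.* By Lemma 2, the exact recursion increases $D_s$ at a rate proportional to $g_sD_s$. We show next that the effects of sampling are proportional to the same quantity. In view of (6), we need only consider indicator functions.

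Let $\nu$ be a distribution and $G$ a function with $\nu(G)=1$. Put $g=\sup G$ and $M=N/g$, and assume that

$$M\ge4,\qquad G\ge1/M. \tag{9}$$

Let $\hat\nu$ be the empirical distribution of an i.i.d. sample $x_1,\ldots,x_N$ from $\nu$. For a set $A$, define

$$S=\hat\nu(G),\quad p=\nu(G1_A),\quad\hat p=\hat\nu(G1_A)/S,\quad v=p(1-p),\quad\hat v=\hat p(1-\hat p).$$

LEMMA 3. *Let $c_0=1/1024$. There is an absolute constant $C_0\ge1$ such that, under (9), for $0\le\beta\le1$, $\theta\ge0$ and $\ell:=|\lambda|+\theta\le c_0M$,*

$$\log\mathbf E\exp\bigl\{\lambda(\hat p-p)-\theta[(1+\beta/S)\hat v-v]\bigr\}\le v\Bigl(\frac{C_0(\ell+\ell^2)}M-c_0\theta\beta\Bigr).$$

PROOF. Write $\Delta=\hat p-p=\xi/S$, where $\xi=\hat\nu(G(1_A-p))$, and put $\zeta=S-1$. Both $\xi$ and $\zeta$ are averages of $N$ i.i.d. centered variables bounded by $g$. The variances of these variables are at most $gv$ and $g$, respectively. Since $e^y\le1+y+y^2$ for $|y|\le1$,

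$$\mathbf Ee^{\alpha\xi}\le e^{\alpha^2v/M},\qquad\mathbf Ee^{\alpha\zeta}\le e^{\alpha^2/M}\qquad(|\alpha|\le M). \tag{10}$$

We first deal with small denominators. The variable $S'=S-G(x_1)/N$ is independent of $x_1$ and satisfies $S-1/4\le S'\le S$. By (10) with $\alpha=-M/8$,

$$\mathbf P[S<1/2\mid x_1]\le\mathbf P[S'<1/2]\le\mathbf P[\zeta<-1/4]\le e^{-M/64}. \tag{11}$$

Using $1/S\le M$, exchangeability and $\nu(G|1_A-p|)=2v$, we obtain

$$\mathbf E[|\Delta|;\,S<1/2]\le2vMe^{-M/64}.$$

On $\{S\ge1/2\}$ we have $|\Delta|\le2|\xi|$. On the complement we use $\cosh(\alpha\Delta)-1\le\alpha^2e^{|\alpha|}|\Delta|$. For $|\alpha|\le M/128$, this gives

$$\mathbf E\cosh(\alpha\Delta)\le e^{4\alpha^2v/M}+2\alpha^2vMe^{-M/128}\le e^{C\alpha^2v/M}. \tag{12}$$

Letting $\alpha\to0$, we find in particular that $\mathbf E\Delta^2\le Cv/M$.

Next we estimate three means. We have $1/S=1-\zeta+\zeta^2/S$ and $|\mathbf E[\zeta\mid x_1]|\le1/M$. By (11),

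$$\mathbf E[\zeta^2/S\mid x_1]\le2(M^{-1}+M^{-2})+Me^{-M/64}\le C/M.$$

Since $\mathbf E\hat p=\mathbf E[G(x_1)1_A(x_1)/S]$, it follows that $|\mathbf E\Delta|\le Cp/M$. The same argument for $A^c$ gives $|\mathbf E\Delta|\le C(1-p)/M$. Together with $\hat v-v=(1-2p)\Delta-\Delta^2$, this yields

$$|\mathbf E\Delta|\le Cv/M,\qquad|\mathbf E\hat v-v|\le Cv/M. \tag{13}$$

For the third mean, put $\omega=\min(1,1/S)$ and write

$$\omega\hat v=\frac{\omega}{S^2N^2}\sum_{i\ne j}G(x_i)1_A(x_i)\,G(x_j)1_{A^c}(x_j).$$

The event $N^{-1}\sum_{k\ne i,j}G(x_k)\le2$ is independent of $(x_i,x_j)$. It has probability at least $1/2$ by Markov's inequality, and it implies $S\le3$. Therefore

$$\mathbf E[\omega\hat v]\ge(1-1/N)\,v/54\ge c_0v. \tag{14}$$

The exponent in the lemma is at most

$$Z=\lambda\Delta-\theta(\hat v-v)-\theta\beta\omega\hat v,$$

and (13) and (14) give $\mathbf EZ\le C\ell v/M-c_0\theta\beta v$. It remains to bound the fluctuations of $Z$. Put $Z_0=Z+\theta\beta v$. Because $|\hat v-v|\le|\Delta|$ and $|\omega-1|\le|\zeta|$,

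$$|Z_0|\le2\ell|\Delta|+\ell v|\zeta|.$$

Let $Z_0'$ be an independent copy of $Z_0$. The usual symmetrization, convexity of $\cosh$, (10) and (12) give

$$\begin{aligned}
\mathbf Ee^{Z-\mathbf EZ}&\le\mathbf E\cosh(Z_0-Z_0')\le\mathbf E\cosh(2Z_0)\\
&\le\tfrac12\mathbf E\cosh(8\ell\Delta)+\tfrac12\mathbf E\cosh(4\ell v\zeta)\le e^{C\ell^2v/M}.
\end{aligned}$$

Combining this with the bound on $\mathbf EZ$ proves the lemma. □

3.3. *Combining all steps.* Following $F_s(\nu_s)$ through time is the decomposition used in [3] and [9]. Instead of bounding its increments one by one, we offset them against the growth of $D_s(\nu_s)$, which can never exceed $1/4$.

LEMMA 4. *Assume (5). Put $C_1=4C_0/c_0$, $n=N/(W\Lambda_t)$ and $\mathcal E=\nu_t(\psi)-\bar\nu_t(\psi)$. Then*

$$\mathbf E\exp\Bigl(\frac{n\mathcal E^2}{8C_1}\Bigr)\le4,\qquad|\mathbf E\,\mathcal E|\le\frac{2C_1}n.$$

PROOF. Since $|\mathcal E|\le1$, we may assume that $n\ge2C_1$. We claim that

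$$\log\mathbf Ee^{\lambda\mathcal E}\le\frac{C_1(|\lambda|+\lambda^2)}{4n}\qquad\text{for }|\lambda|\le\frac n{2C_1}. \tag{15}$$

At step $s$, we condition on all earlier samples and apply Lemma 3 with

$$\nu=\nu_s,\qquad G=G_s/\nu_s(G_s),\qquad A=\{u_s>r\},\quad 0<r<1.$$

Here $g=g_s(\nu_s)\le W\Gamma\le N$. Hence $M\ge n\ge4$ and $G\ge g/(W\Gamma)\ge1/M$, so (9) holds.

Suppose first that $t\ge\sqrt\Gamma$. Choose

$$\beta=\frac g{W\Gamma^{3/2}}=\frac nM,\qquad\theta=\frac{C_1(|\lambda|+\lambda^2)}n.$$

Then $\theta\le|\lambda|$. Consequently $\ell\le2|\lambda|\le c_0M$ and

$$C_0(\ell+\ell^2)\le4C_0(|\lambda|+\lambda^2)=c_0\theta n=c_0\theta\beta M.$$

If $Z_r$ denotes the exponent in Lemma 3, the conditional expectation of $e^{Z_r}$ is thus at most one for each $r$.

Now put $\Psi_s=\lambda F_s(\nu_s)-\theta D_s(\nu_s)$. Since $g_s(\hat\nu_s)=g/S$, Lemma 2 applied to $\hat\nu_s$ implies

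$$D_{s+1}(\nu_{s+1})\ge(1+\beta/S)D_s(\hat\nu_s).$$

By (6) and (7), it follows that $\Psi_{s+1}-\Psi_s\le\int_0^1Z_r\,dr$. Jensen's inequality shows that $e^{\Psi_s}$ is a supermartingale. Because $\lambda\mathcal E\le\Psi_t-\Psi_0+\theta/4$, we obtain (15).

If $t<\sqrt\Gamma$, take $\theta=\beta=0$. In this case $M\ge nt$. By the same use of Lemma 3 and Jensen's inequality, each of the $t$ steps increases $\log\mathbf Ee^{\lambda F_s(\nu_s)}$ by at most $C_0(|\lambda|+\lambda^2)/(4nt)$. This again gives (15).

Letting $\lambda\to0$ from either side in (15) proves the bound on the mean. For $0<\varepsilon\le1$, Markov's inequality with $\lambda=\pm n\varepsilon/(2C_1)$ gives

$$\mathbf P[|\mathcal E|\ge\varepsilon]\le3\exp(-n\varepsilon^2/(4C_1)),$$

and for $\varepsilon>1$ the probability is zero. Integrating this tail bound proves the first assertion. □

THEOREM 1. *Assume (1) and (3). For all $t\ge1$, $N\ge1$ and $\varepsilon>0$, the accept–reject filter satisfies*

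$$\mathbf P[\|f^N_{t|t}-f_{t|t}\|_1\ge\varepsilon]\le4\exp\Bigl(-\frac{cN\varepsilon^2}{\Lambda_t}\Bigr)\le4\exp\Bigl(-\frac{cN\varepsilon^2}{\Gamma^{3/2}}\Bigr)$$

*and*

$$\|\mathbf Ef^N_{t|t}-f_{t|t}\|_1\le C\Lambda_t/N.$$

*If $\varepsilon\le1$ and $f_{t|t}(z)>0$, the first bound also holds for $\mathbf P[|f^N_{t|t}(z)/f_{t|t}(z)-1|\ge\varepsilon]$.*

*Under the additional condition (4), all these statements hold for sampling importance resampling, with $\Lambda_t$ and $\Gamma^{3/2}$ multiplied by $C_b$.*

PROOF. The bound on the bias follows from Lemma 4 applied to indicator functions.

For the other statements, fix $z$ with $f_{t|t}(z)>0$ and put $R(z)=f^N_{t|t}(z)/f_{t|t}(z)$. We change only the last step of the scheme in Section 2.2. Replace $E_t$ by $\{0,1\}$, keep $w_t$, and replace $L_t$ by

$$L_t(x,\{1\})=\frac{a_t(x,z)b_t(z)}{f_{t|t}(z)},\qquad L_t(x,\{0\})=\int a_t(x,z')b_t(z')\,d\mu(z').$$

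Condition (5) holds with the same constants, and the particles up to time $t-1$ are unchanged. The odds of the point $1$ are $R(z)$ in the Monte Carlo recursion and one in the exact recursion. Lemma 4 with $\psi=1_{\{1\}}$ therefore gives

$$\mathbf E\exp\Bigl(\frac{n\mathcal E(z)^2}{8C_1}\Bigr)\le4,\qquad\mathcal E(z)=\frac{R(z)-1}{2(R(z)+1)}.$$

If $|R(z)-1|\ge\varepsilon$ and $\varepsilon\le1$, then $|\mathcal E(z)|\ge\varepsilon/6$. This proves the pointwise bound. Furthermore,

$$\|f^N_{t|t}-f_{t|t}\|_1=2\int(1-R)^+f_{t|t}\,d\mu\le8\int|\mathcal E(z)|\,f_{t|t}(z)\,d\mu(z).$$

By Jensen's inequality and Fubini's theorem,

$$\mathbf E\exp\Bigl(\frac{n\|f^N_{t|t}-f_{t|t}\|_1^2}{512\,C_1}\Bigr)\le4.$$

Markov's inequality completes the proof. □

The reduction to two points replaces the partition of the state space used in [9]. This is why no topological assumption is needed and no covering number enters the constants.

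3.4. *The asymptotic variance.* We return to the accept–reject filter and now allow any $\psi\in L_2(f_{t|t})$. Let $m_t(\psi)$ and $\sigma_t^2(\psi)$ be its mean and variance under $f_{t|t}$. Define $u_s$ as before, and rescale $G_s$ so that $f_{s|s}(G_s)=1$. The variance in Künsch's central limit theorem ([9], Theorem 4 and equation (29)) is

$$V_t(\psi)=\sum_{s=0}^tf_{s|s}\bigl(G_s^2\,(u_s-m_t(\psi))^2\bigr). \tag{16}$$

Equation (30) of [9] bounds it by $\Gamma^3(\sup\psi-\inf\psi)^2$. A quadratic version of Lemma 2 lowers the power and also covers unbounded functions.

THEOREM 2. *Under (1) and (3), for all $t$ and all $\psi\in L_2(f_{t|t})$,*

$$V_t(\psi)\le\Gamma^{3/2}\sigma_t^2(\psi).$$

PROOF. Fix $s<t$. Put $\rho=f_{s|s}$ and $\pi=G_{s+1}f_{s+1|s+1}$. For $\pi$-almost every $z$, the function

$$k_z(x)=\frac{a_{s+1}(x,z)}{\rho(a_{s+1}(\cdot,z))}$$

is well defined and satisfies the assumptions of Lemma 1. Given the data up to time $t$, the pair $(X_s,X_{s+1})$ has distribution $k_z(x)\rho(dx)\pi(dz)$, and $G_s(x)=\int k_z(x)\pi(dz)$ for every $x$.

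Let $P:L_2(\pi)\to L_2(G_s\rho)$ be conditional expectation given $X_s$, so that $u_s=Pu_{s+1}$. The operator $\Pi=P^*P$ is self-adjoint and nonnegative definite, and it is given by the Markov kernel

$$\Pi(z',dz)=\pi(dz)\int\frac{k_z\,k_{z'}}{G_s}\,d\rho.$$

By the Cauchy–Schwarz inequality and Lemma 1,

$$\int\frac{k_{z'}}{G_s}\,d\rho\ge\Bigl(\int\sqrt{k_{z'}}\,d\rho\Bigr)^2\ge\Gamma^{-1/2}.$$

For any fixed point $x^*$ we have $k_z\ge k_z(x^*)/\Gamma$. Thus $\Pi(z',dz)\ge\Gamma^{-3/2}k_z(x^*)\pi(dz)$. This lower bound does not depend on $z'$ and has mass $\kappa=\Gamma^{-3/2}G_s(x^*)$. Hence $\Pi$ contracts oscillations by the factor $1-\kappa$.

We pass to $L_2$ by a standard argument for reversible kernels (compare [11]). If $u$ is bounded, $\pi(u)=0$ and $\pi(u^2)=1$, Jensen's inequality for the spectral measure gives

$$\langle u,\Pi u\rangle^j\le\langle u,\Pi^ju\rangle\le(1-\kappa)^j(\sup u-\inf u).$$

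Letting $j\to\infty$ shows that $\|Pu\|^2\le1-\kappa$. By density, this extends to all centered $u$ of norm one.

Let $v_s$ be the variance of $u_s$ under $G_sf_{s|s}$, and let $g_s=\sup G_s\ge1$. Taking the supremum over $x^*$, we have proved that $v_s\le(1-g_s\Gamma^{-3/2})v_{s+1}$. It follows that

$$g_sv_s\le(1-\Gamma^{-3/2})\,g_sv_{s+1}\le(\Gamma^{3/2}-1)(v_{s+1}-v_s).$$

For $s<t$, the corresponding term of (16) is at most $g_sv_s$. The last term is $v_t=\sigma_t^2(\psi)$. Summing over $s$ proves the theorem. □

## 4. Lower bounds.

In this section we consider only the accept–reject filter. We use Le Cam's two-point method, with the particles in the role of the data.

LEMMA 5. *Consider two models with the same $a_t$ and $b_t$ at the final time $t$, whose exact filters at that time are at $L_1$-distance at least $2\varepsilon$. Let $\mathbf P$ and $\mathbf P'$ be the distributions of the particles at times $0,\ldots,t-1$. Then, in at least one of the two models, the $L_1$-error at time $t$ is at least $\varepsilon$ with probability at least*

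$$\tfrac14\exp(-\mathrm{KL}(\mathbf P\|\mathbf P')).$$

PROOF. The approximation $f^N_{t|t}$ is the same function of the particles in both models. Let $B$ be the event that it is at distance at least $\varepsilon$ from the first exact filter. On $B^c$, it is at distance at least $\varepsilon$ from the second. Now apply the Bretagnolle–Huber inequality ([12], Lemma 2.6), which gives

$$\mathbf P[B]+\mathbf P'[B^c]\ge\tfrac12\exp(-\mathrm{KL}(\mathbf P\|\mathbf P')).\qquad\square$$

4.1. *One step with an arbitrary transition density.* Here we do not assume (1).

THEOREM 3. *Let $\Gamma\ge2$. Suppose that there are states $x,x'$ and a set $A$ for which $\alpha=\int_Aa_1(x,z)\,d\mu(z)$ and $\alpha'=\int_Aa_1(x',z)\,d\mu(z)$ satisfy $\alpha>0$ and $\alpha\ge\Gamma\alpha'$. Then for every $N$ and $0<\varepsilon\le1/26$, there are an initial distribution and a positive bounded likelihood such that*

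$$\mathbf P[\|f^N_{1|1}-f_{1|1}\|_1\ge\varepsilon]\ge\tfrac14\exp(-676N\varepsilon^2/\Gamma).$$

PROOF. Put $\eta=26\varepsilon$, $d_0=1/(2\Gamma)$ and $d_1=(1+\eta)d_0\le1/2$. We compare the two initial distributions with mass $d_i$ at $x$ and $1-d_i$ at $x'$. The predicted probabilities of $A$ are $q_i=\alpha'+d_i(\alpha-\alpha')\in(0,1)$. They satisfy

$$q_0\le3d_0\alpha,\qquad q_1-q_0\ge\eta d_0\alpha/2\ge\eta q_0/6.$$

Take $b_1=1/q_0$ on $A$ and $b_1=1/(1-q_0)$ on $A^c$. The first filter gives $A$ probability $1/2$. The second gives it odds at least $1+\eta/6$, and hence probability at least $1/2+\eta/26$. The two filters are therefore at distance at least $2\varepsilon$. Bounding relative entropy by the $\chi^2$-divergence, we get

$$\mathrm{KL}(\mathbf P\|\mathbf P')\le N\frac{(d_1-d_0)^2}{d_1(1-d_1)}\le\frac{N\eta^2}\Gamma.$$

Lemma 5 gives the result. □

If the ratios $\alpha/\alpha'$ are unbounded, no sample size works uniformly over likelihoods and initial distributions, even at time one. This is the case for an autoregression with Gaussian noise and a bounded nonconstant regression function, the example which [9] leaves untreated.

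If instead all these ratios are at most $\Gamma$, fix a state $x_0$ and truncate $a(x,z)$ to the interval $[a(x_0,z)/\Gamma,\Gamma a(x_0,z)]$. This gives a version of the same transition density which satisfies (1) with $\Gamma^2$. For a time-homogeneous chain, convergence uniformly over time, likelihoods and initial distributions is thus equivalent to (1) holding for some version of $a$ and some finite constant.

4.2. *Several steps with three states.* Consider the chain on $\{1,2,3\}$ with

$$a(x,x)=\frac\Gamma{\Gamma+2},\qquad a(x,z)=\frac1{\Gamma+2}\quad(z\ne x). \tag{17}$$

It satisfies (1), and it satisfies the conditions on the transition density in Theorems 2 and 3 of [9] with $C_a/c_a=\Gamma$.

This chain can be *restarted*. After the likelihood $1_{\{1\}}$, the exact filter and all particles are concentrated at state 1. A further likelihood $f(z)/a(1,z)$ then makes both the exact and the approximate filter equal to any prescribed distribution $f$.

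THEOREM 4. *Let $\Gamma\ge2$ and consider the chain (17).*

(i) *For all $t\ge1$, $N\ge1$ and $0<\varepsilon\le1/140$, there are an initial distribution and likelihoods satisfying (3) such that*

$$\mathbf P[\|f^N_{t|t}-f_{t|t}\|_1\ge\varepsilon]\ge\tfrac14\exp(-CN\varepsilon^2/\Lambda_t).$$

(ii) *There are a time $t$, an initial distribution, positive likelihoods and a function $\psi$ such that $V_t(\psi)\ge c\,\Gamma^{3/2}\sigma_t^2(\psi)>0$.*

PROOF. In (i), it suffices to produce the stated error probability at some time not exceeding $t$. Indeed, we can postpone any example by starting at state 1, holding the filter there and then restarting it.

Put $h=\min(t,\sqrt\Gamma)$. If $h<50$, then (i) follows from Theorem 3. Assume that $h\ge50$, and set

$$\varrho=\Gamma^{-1/2},\qquad\tau=\lfloor h/50\rfloor.$$

Then $\tau\ge h/100$, $\tau\varrho\le1/50$ and $\tau+1\le t$.

Exchange the names of states 1 and 2 at odd times. This does not affect the errors. After the exchange, $a(x,z)$ is proportional to $\Gamma$ for $(x,z)=(1,2),(2,1),(3,3)$ and to one otherwise.

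Let $f$ be the distribution proportional to $(\varrho^2,1,\varrho)$, and write $fa(z)=\sum_xf(x)a(x,z)$. The first model is

$$f_{0|0}=f,\qquad b_s=\frac f{fa}\quad(1\le s\le\tau),\qquad b_{\tau+1}=\frac1{fa}.$$

Its filter equals $f$ up to time $\tau$ and is uniform at time $\tau+1$. Given the data, the states form a Markov chain backward in time, with transition probabilities from $z$ to $x$ proportional to $f(x)a(x,z)$. For $z=1,2,3$, these vectors are proportional to

$$(\varrho^2,\Gamma,\varrho),\qquad(1,1,\varrho),\qquad(\varrho^2,1,\varrho^{-1}).$$

Thus a backward step crosses between $\{1,2\}$ and $\{3\}$ with probability at most $\varrho$. Each of the backward moves $1\to2$, $2\to2$ and $2\to1$ has probability at least $1/3$.

Let $U$ be the number of visits to state 1 at times $1,\ldots,\tau$. Write $\mathbf E_z$ for expectation under the backward chain started from $X_{\tau+1}=z$. From state 3, the chain leaves within $\tau$ steps with probability at most $1/50$. From state 2, it is in state 1 at time $\tau$ with probability at least $1/3$, and at each earlier time $s\ge1$ with probability at least $(1-\tau\varrho)/9$. Hence

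$$\mathbf E_2U\ge\tau/10,\qquad\mathbf E_3U\le\tau/50. \tag{18}$$

The second model multiplies $b_s(1)$ by $1+\eta$ for $1\le s\le\tau$, where $\eta=140\varepsilon/\tau\le1/\tau$. Its filter $f'$ at time $\tau+1$ satisfies $f'(z)\propto\mathbf E_z(1+\eta)^U$. Since $1+\eta U\le(1+\eta)^U\le1+2\eta U$, (18) gives

$$\frac{f'(2)}{f'(3)}\ge\frac{1+\eta\tau/10}{1+\eta\tau/25}\ge1+\frac{\eta\tau}{20}=1+7\varepsilon.$$

For a distribution at distance less than $2\varepsilon$ from the uniform one, this ratio is less than $(1+3\varepsilon)/(1-3\varepsilon)\le1+7\varepsilon$. The two exact filters are therefore at distance at least $2\varepsilon$.

It remains to compare the particle systems. Fix the particles at time $s-1$, where $1\le s\le\tau$. Let $\nu$ and $\nu'$ be the distributions from which the two models sample at time $s$. Whatever the particles are,

$$\nu(1)\le\frac{\nu(1)}{\nu(2)}\le\Gamma\,\frac{b_s(1)}{b_s(2)}=\frac{2+\varrho}{\Gamma+\varrho+\varrho^2}\le\frac3\Gamma.$$

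It follows that

$$\mathrm{KL}(\nu\|\nu')=\log(1+\eta\nu(1))-\nu(1)\log(1+\eta)\le\frac{\nu(1)\eta^2}2\le\frac{3\eta^2}{2\Gamma}.$$

The initial samples have the same distribution. By the chain rule for relative entropy,

$$\mathrm{KL}(\mathbf P\|\mathbf P')\le\frac{3N\tau\eta^2}{2\Gamma}\le\frac{CN\varepsilon^2}{\Gamma h}.$$

Lemma 5 proves (i).

For (ii), we may assume that $\sqrt\Gamma\ge50$, because $V_t\ge\sigma_t^2$ always holds. Take the first model with $\tau=\lfloor\sqrt\Gamma/50\rfloor$, final time $\tau+1$ and $\psi=1_{\{2\}}-1_{\{3\}}$. This function has mean zero and variance $2/3$. The number $e_s=f(1)G_s(1)u_s(1)$ is the expectation of $1_{\{X_s=1\}}\psi(X_{\tau+1})$ given the data. By (18),

$$\sum_{s=1}^\tau e_s=\frac{\mathbf E_2U-\mathbf E_3U}3\ge\frac\tau{40}.$$

Keeping only the contributions of state 1 in (16), and using $f(1)\le1/\Gamma$, we obtain

$$V_{\tau+1}(\psi)\ge\Gamma\sum_{s=1}^\tau e_s^2\ge\frac{\Gamma\tau}{1600}\ge c\,\Gamma^{3/2}.\qquad\square$$

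The example explains the exponent. State 1 receives only about $N/\Gamma$ particles, although it carries a fixed share of the smoothing distribution. Each step therefore contributes a variance of order $\Gamma/N$. These contributions accumulate for about $\sqrt\Gamma$ steps, and Lemma 2 says that contributions of this size cannot be remembered for longer.

4.3. *The sample size for a whole series.* Künsch [9] notes that $N$ of order $\log T$ controls the error at all times up to $T$. Gerber [6] shows that a fixed $N$ cannot in general control it at all times. The results above determine the joint dependence on all parameters.

THEOREM 5. *Let $\Gamma\ge2$, $T\ge16\Gamma$, $0<\varepsilon\le1/140$ and $0<\delta\le1/100$. If*

$$N\ge C\,\Gamma^{3/2}\varepsilon^{-2}\log(T/\delta),$$

*then in every model satisfying (1) and (3),*

$$\mathbf P\Bigl[\max_{1\le t\le T}\|f^N_{t|t}-f_{t|t}\|_1\ge\varepsilon\Bigr]\le\delta. \tag{19}$$

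*Conversely, if (19) holds in all these models, then $N\ge c\,\Gamma^{3/2}\varepsilon^{-2}\log(T/\delta)$.*

PROOF. The first assertion follows from Theorem 1 and a union bound.

For the second, take the example of Theorem 4(i) with $t=\lceil\sqrt\Gamma\rceil$. Precede it by a restart in its initial distribution, and repeat this block. Each block has length $t+2\le4\sqrt\Gamma\le\sqrt T$, so at least $\sqrt T/2$ blocks fit into the series. The errors in different blocks are independent. Each block produces an error of at least $\varepsilon$ with probability at least

$$q=\tfrac14\exp(-CN\varepsilon^2/\Gamma^{3/2}).$$

Thus (19) implies $\exp(-q\sqrt T/2)\ge1-\delta$, and hence $q\sqrt T\le4\delta$. This means that

$$\frac{CN\varepsilon^2}{\Gamma^{3/2}}\ge\log\frac{\sqrt T}{16\delta}\ge\frac13\log\frac T\delta.\qquad\square$$

4.4. *Frequent observations.* Let the hidden process be a continuous time chain on a finite set with all jump rates positive, observed $m$ times per unit of time. Then (1) holds with $\Gamma=O(m)$. This is the situation in Section 4.4 of [9], where the bound obtained for the asymptotic variance has order $m^3$.

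Theorems 1 and 2 show that the asymptotic variance, and the sample size needed for a given accuracy at a given time, are both $O(m^{3/2})$, uniformly in time and in the likelihoods. The three-state process with all jump rates equal to one leads to (17) with

$$\Gamma=\frac{1+2e^{-3/m}}{1-e^{-3/m}}\sim m.$$

By Theorem 4, the order $m^{3/2}$ cannot be lowered for this class without assumptions on the observations.
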